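# Sharp Memory Thresholds for One-Pass PCA of Long Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Feldman showed that unfolding starts to recover a rank-one spike in an $n_1\times\cdots\times n_k$ Gaussian tensor at signal strength $\lambda=N^{1/4}$, where $N=n_1\cdots n_k$. Their estimate of the shortest factor can be computed in one pass with about $n_1^2$ bits of memory. We determine how far a one-pass algorithm with $S$ bits and unlimited computation can improve on it.

We assume $k\ge3$, independent random factors, and polynomially related lengths $n_1\le\cdots\le n_k$. The lower bounds also require a long last axis, which for $k=3$ means $n_3\gg S^3$. Here $\gg$ denotes a polynomial gap, and memory is measured up to factors $n_1^{o(1)}$.

For $n_1^2\le S\ll n_2$, the threshold $N^{1/4}$ is optimal, including its constant. Above it, the limiting cosine of unfolding is optimal if $S\ll n_2/n_1$, whereas exact recovery is possible if $S\gg n_2/n_1$. For $n_1\le S\ll n_1^2$ and $S\le\sqrt{n_1n_2}$, the sharp threshold is an explicit multiple of $(N\log n_1)^{1/4}$. At nearly linear memory it is $\lambda^4=N\min\{\log n_1,\frac12\log n_2\}$.

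## 1 Introduction

Large arrays often arrive one slice at a time and cannot be stored. We study this constraint in the spiked tensor model of Montanari and Richard [15],
$$X=\lambda\,v_1\otimes\cdots\otimes v_k+Z,\tag{1}$$
where $v_j\in\mathbb S^{n_j-1}$ and $Z$ has independent standard Gaussian entries.

Donoho and Feldman [8] analyzed spectral methods for (1) with unequal axis lengths. They proved that unfolding partially recovers $v_1$ above $N^{1/4}$, and that recursive unfolding upgrades this to exact recovery. Apart from $N$, the shape of the tensor plays no part in either statement.

Unfolding needs only an $n_1\times n_1$ Gram matrix, which can be accumulated as the slices arrive. It ignores the product structure of $v_2\otimes\cdots\otimes v_k$. We ask how much memory an algorithm needs to profit from that structure, and what it then gains.

### 1.1 Contributions

Write $n_2=n_1^{\alpha+o(1)}$ and allow $n_1^{s+o(1)}$ bits of memory. Under the assumptions of Section 1.2, including the length condition (L), we prove the following sharp thresholds for recovering $v_1$ in one pass.

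| Memory | Second axis | Threshold for $\lambda^4/N$ | Best limiting squared cosine above it |
|---|---|---|---|
| $s\ge2$ | $\alpha>s+1$ | $1$ | $1-N/\lambda^4$ |
| $s\ge2$ | $s<\alpha<s+1$ | $1$ | $1$ |
| $1\le s<2$ | $\alpha\ge s+1$ | $(2-s)\log n_1$ | $1$ |
| $1\le s<2$ | $2s-1\le\alpha<s+1$ | $\frac12(\alpha+3-3s)\log n_1$ | $1$ |

The lower bounds use no hardness conjecture and no restriction on the form of the algorithm. The first two rows give conditions under which the constants of [8] cannot be improved. In both halves of the table, the tensor structure starts to help at memory $n_2/n_1$. It then improves the accuracy if the Gram matrix fits in memory, and the threshold if it does not.

Some cases remain open. Condition (L) excludes hypercubical tensors, although our algorithms apply to them. Our bounds do not match when $s<2$ and $\alpha<2s-1$, and we prove no lower bound when $s\ge\max\{2,\alpha\}$.

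### 1.2 Assumptions and Notation

The order $k\ge3$ is fixed and $n=n_1\to\infty$. We assume $n_1\le\cdots\le n_k\le n^{O(1)}$ and $n_2=n^{\alpha+o(1)}$. Set
$$d=k-1,\qquad m=n_k,\qquad D=N/m,\qquad \beta=\lambda^2/m,\qquad T=\lambda^4/N.$$
The factors are independent. Each of $v_1,\dots,v_d$ is uniform on its sphere, and $v_k$ is uniform on $\{\pm m^{-1/2}\}^m$. With $\theta=v_1\otimes\cdots\otimes v_d$, the slices along the last axis are
$$X_t=\sqrt\beta\,\xi_t\,\theta+Z_t\in\mathbb R^D,\qquad t\in[m],$$
where the $\xi_t$ are independent signs.

A *one-pass algorithm* holds a state in $\{0,1\}^S$. At time $t$ it replaces the state by an arbitrary measurable function of $t$, the state, and $X_t$. Its output is a unit vector $\hat v_1$ determined by the final state. All these functions may depend on $\lambda$ and on independent randomness. The algorithm has *memory exponent* $s\ge1$ if $S\le n^{s+o(1)}$. It recovers $v_1$ *exactly* if $|\langle\hat v_1,v_1\rangle|\to1$ in probability.

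The lower bounds assume that, for some fixed $c>0$,
$$n_k\ \ge\ n^{c}\max\{n^{3s},\ n^{3s/2}\,n_1\cdots n_{k-2}\}.\tag{L}$$
For $k=3$ this reads $n_3\ge n^{3s+c}$.

The parameter $\tau>0$ is always fixed. Constants $c,C>0$ do not depend on $n$ and may change between lines. Inequalities are asserted for large $n$.

### 1.3 Spiked Matrix Model

Let $Y=va^\top+Z\in\mathbb R^{p\times b}$, with $\|v\|=1$ and standard Gaussian $Z$. We call $\omega=\|a\|^2$ the *energy*. The following result is due to Ben Arous, Huang and Huang and to Feldman; see [8, Lemma 1.2].

**Lemma 1.1.** *If $p\to\infty$, $p/b\to0$, and $\omega^2/(pb)\to\tau^4$, then the leading left singular vector $u$ of $Y$ satisfies $\langle u,v\rangle^2\to(1-\tau^{-4})_+$ almost surely.*

Our algorithms also use two elementary bounds.

**Lemma 1.2.** *Let $\Xi=YY^\top-bI-\omega vv^\top$. Let $P$ be a fixed orthogonal projection with $Pv=v$ and rank at most $y$, where $y=O(b)$. With probability at least $1-Ce^{-y}$,*
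$$\|P\Xi P\|\le C\sqrt{(b+\omega)y}.$$
*If also $y\le p\le b$ and $\omega\le b\sqrt{y/p}$, then with the same probability*
$$\|P\Xi^2P-bpP\|\le Cbp\sqrt{y/p}.$$

## 2 Tensor Unfolding

Unfolding estimates $v_1$ by the leading eigenvector of $\sum yy^\top$, where $y$ runs over the fibers of $X$ along the first axis. It is a one-pass algorithm with memory exponent $2$. For $\lambda=\tau(1+o(1))N^{1/4}$, Lemma 1.1 gives the limiting squared cosine $(1-\tau^{-4})_+$.

This performance is far from optimal when resources are unlimited. A net argument shows that exhaustive search succeeds once $\lambda^4/(n_{k-1}n_k)\to\infty$. For symmetric tensors, Li [13] and Kothari and Xu [12] reach every fixed multiple of the unfolding scale in polynomial time.

The closest earlier lower bounds are those of Dudeja and Hsu [9], whose model of memory we adopt. Their observations are independent noisy copies of the whole tensor, and they bound the product of sample size, passes, and memory. Ding, Lin and Fang [7] match that bound up to logarithms for even-order asymmetric tensors at quadratic memory. These results concern exponents. In our setting each entry is seen once, and the leading constant can be found.

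**Theorem 2.1.** *Assume (L), $2\le s<\alpha$, and $\lambda=\tau(1+o(1))N^{1/4}$. Every one-pass algorithm with memory exponent $s$ satisfies the following.*

1. *If $\tau<1$, then $\mathbb E\langle\hat v_1,v_1\rangle^2\to0$.*
2. *If $\alpha>s+1$, then for every $\tau$,*
$$\limsup\ \mathbb E\langle\hat v_1,v_1\rangle^2\le(1-\tau^{-4})_+.$$

Proofs are in the appendix. In both cases we show that the joint law of $(v_1,\hat v_1)$ changes by $o(1)$ in total variation when the fibers are replaced by independent samples from a spiked covariance model. In that model, unfolding is Bayes optimal.

## 3 Subquadratic Memory

When $s<2$, the Gram matrix cannot be stored. The usual substitutes are Oja's algorithm [16] and the block power method of Mitliagkas, Caramanis and Jain [14]. Both spend a logarithmic factor in escaping a random start, and Dey [6] locates the resulting phase transition for Oja's algorithm. Memory lower bounds are known for adversarial streams [17] and for sparse signals [4, 10], but they do not apply to (1). Define
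$$t_*(s,\alpha)=\min\Big\{2-s,\ \frac{\alpha+3-3s}{2}\Big\}.$$

**Theorem 3.1.** *Assume (L), $1\le s<2$, and $\lambda=\tau(1+o(1))(N\log n)^{1/4}$. If $\tau^4<t_*(s,\alpha)$, then every one-pass algorithm with memory exponent $s$ has $\mathbb E\langle\hat v_1,v_1\rangle^2\to0$.*

The proof follows the information $x$ that the successive states carry about the factors. Informally, if time runs from $0$ to $T$, then $x$ grows at rate at most
$$\frac Sn+x+\frac{Sx^3}{n_1n_2}.$$
The first two terms come from the individual axes and give $x\approx(S/n)e^T$. The third comes from using what is known about one axis to learn another. Thus $x$ grows at most exponentially until it reaches $n$ or $\sqrt{n_1n_2/S}$. These two levels give the two terms of $t_*$.

## 4 Exact Recovery

Our algorithms adapt recursive unfolding [8, 15] to a single pass. We contract the first axis against an initial estimate, learn only as many coordinates of $v_2$ as fit in memory, and contract against those to return to $v_1$. The initial estimate may have vanishing cosine with $v_1$.

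Fix a small $\varepsilon>0$. Algorithm 1 reads the first $\lfloor(1-\varepsilon)m\rfloor$ slices.

---
**Algorithm 1** Initial estimate

If $s\ge2$, **return** the unfolding estimate $u$ from these slices. Otherwise:

1. Set $r=\lceil n^{s-1}\log^4n\rceil$, $m_0=\lfloor\varepsilon m/T\rfloor$, $b=m_0D/n$, $\omega=\beta m_0$, and $\eta=Tm_0/m$.
2. Let $U$ consist of the first $r$ columns of $I_n$.
3. For each complete batch of $m_0$ slices, with first-axis fibers $Y\in\mathbb R^{n\times b}$, set
$$U\leftarrow(1+\eta)^{-1/2}\Big(U+\frac\eta\omega(YY^\top-bI)U\Big).$$
4. **Return** the leading left singular vector $u$ of $U$.

---

A *power step* on a fresh batch $Y$ of $b$ vectors replaces $w$ by the normalization of $(YY^\top-bI)w$. Algorithm 2 reads the remaining slices.

---
**Algorithm 2** Cropped recursive unfolding

If $\alpha\ge s+1$, **return** the result of one power step from $u$ on all remaining first-axis fibers. Otherwise:

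1. Set $n'=\min\{n_2,\lceil n^s\rceil\}$. Crop each matrix $X_{\cdot,\cdot,i_3,\dots,i_k}$ to its first $n'$ columns, and call the result $\bar X$.
2. Split the slices into $2R$ nearly equal batches, where $R$ is a large constant.
3. From a random start, take $R$ power steps on the vectors $\bar X^\top u$. Call the result $w$.
4. From a random start, take $R$ power steps on the vectors $\bar Xw$, and **return** the result.

---

**Theorem 4.1.** *For suitable constants $\varepsilon$ and $R$, Algorithms 1 and 2 form a one-pass algorithm with memory exponent $s$ that recovers $v_1$ exactly in each of the following cases. Condition (L) is not needed.*

1. *$s\ge2$, $\alpha<s+1$, and $\lambda=\tau(1+o(1))N^{1/4}$ with $\tau>1$.*
2. *$1\le s<2$ and $\lambda=\tau(1+o(1))(N\log n)^{1/4}$ with $\tau^4>\max\{t_*(s,\alpha),\,1-s/2\}$.*

For $s<2$, we have $t_*\ge1-s/2$ exactly when $\alpha\ge2s-1$. The three theorems and Lemma 1.1 therefore prove the table in Section 1.1. At $s=1$, every $\alpha$ is covered.

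**Corollary 4.1.1.** *Assume (L) with $s=1$. For one-pass algorithms with $n_1^{1+o(1)}$ bits, partial and exact recovery of $v_1$ have the same sharp threshold,*
$$\lambda^4=N\min\{\log n_1,\ \tfrac12\log n_2\}.$$

## Appendix

*Proof of Lemma 1.2.* The singular values of a standard Gaussian $b\times r$ matrix lie within $\sqrt r+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [5]. The first claim follows from
$$P\Xi P=P(ZZ^\top-bI)P+v(PZa)^\top+(PZa)v^\top.$$

For the second, write $P\Xi^2P=(P\Xi P)^2+J^\top J$ with $J=(I-P)ZY^\top P$. The first term is $O(by)$. The matrices $(I-P)Z$ and $PY$ are independent. Hence, on the range of $P$, the matrix $J^\top J$ has the law of $A^{1/2}G^\top GA^{1/2}$, where $A=PYY^\top P$ and $G$ is an independent standard Gaussian matrix with $p-\operatorname{rank}P$ rows. Finally, $A=b(I+O(\sqrt{y/p}))$ and $G^\top G=p(I+O(\sqrt{y/p}))$. $\square$

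### A.1 One block of slices

For both lower bounds, we fix the algorithm's randomness and enlarge its memory so that $n^s\le S\le n^{s+o(1)}$. Group the slices into $B=\lceil m/S\rceil$ blocks of $S$ slices, appending unused slices if necessary. Let $M_\ell$ be the state after block $\ell$, and set
$$\delta=S\beta^2/D=TS/m.$$
Since $T=O(\log n)$, condition (L) gives
$$B\delta=(1+o(1))T,\qquad \delta S^2\le n^{-c},\qquad \delta\sqrt S\,n_1\cdots n_{d-1}\le n^{-c}.\tag{2}$$

Write $v=(v_1,\dots,v_d)$ and let $\mu$ be its law. Given $v$, the blocks are independent. In Sections A.1–A.3, $X\in\mathbb R^{D\times S}$ denotes one block and $Q$ is its law under pure noise. Norms of functions are in $L^2(Q)$ unless indicated.

Given the preceding states, the next state partitions $\mathbb R^{D\times S}$ into at most $2^S$ cells. Let $\Pi$ be conditional expectation under $Q$ given this partition. All estimates below are uniform over such partitions.

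Let $u,u'$ be independent and uniform on $\{\pm S^{-1/2}\}^S$. The likelihood ratio of a block has the Hermite expansion
$$L_v=\mathbb E_u\,e^{\sqrt{S\beta}\,\theta^\top Xu-S\beta/2}=1+\sum_{q\ge1}L_v^{(q)},\qquad L_v^{(q)}=\frac{(S\beta)^q}{(2q)!}\,\mathbb E_u\mathrm{He}_{2q}(\theta^\top Xu).$$
The likelihood ratio of the next state is $\Pi L_v$.

Let $V_q$ be the space of functions $f(X)=\mathbb E_uh(Xu)$, where $h$ lies in the Hermite chaos of degree $2q$ on $\mathbb R^D$. With $a_q=\mathbb E\langle u,u'\rangle^{2q}$, Mehler's formula gives
$$\|f\|^2=a_q\|h\|^2,\qquad \langle L_v^{(q)},L_{v'}^{(q)}\rangle=\frac{(S\beta)^{2q}a_q}{(2q)!}\langle\theta,\theta'\rangle^{2q}.\tag{3}$$
Comparison with Gaussian moments gives $a_q\le\min\{1,q/S\}^q$. For $q\le S$, keeping only the terms in which $q$ coordinates each appear twice gives
$$a_q\ge\binom Sq\frac{(2q)!}{2^qS^{2q}}\ge(cq/S)^q.$$

The next lemma limits how much of $V_q$ the state can retain. Bounding conditional means on cells by moment inequalities is an idea from [2, 9]. Averaging over a block lets us obtain the exponent $q$, where hypercontractivity alone gives $2q$.

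**Lemma A.1.** *Let $\Phi_q=\sum_i(\Pi f_i)^2$, where $(f_i)$ is an orthonormal basis of $V_q$. Then*
$$\mathbb E_Q\Phi_q\le(C\max\{1,S/q\})^q,\qquad \mathbb E_Q\Phi_1^2\le CS^2.$$

*Proof.* For $q\ge S$, use $\operatorname{rank}\Pi\le2^S$. For $q<S$, let $p=2\lceil S/q\rceil$, so that $2S\le pq\le4S$.

We use [3, Theorem 1]: if standard Gaussian vectors $Y_1,\dots,Y_p$ are jointly Gaussian with joint covariance at most $\rho I$, then $\mathbb E\prod_i|h(Y_i)|\le\|h\|_\rho^p$. Apply it to $Y_i=Xu_i$, conditionally on independent copies $u_i$ of $u$, with $\rho=\max\{2,\|[u_1,\dots,u_p]\|^2\}$. Hypercontractivity gives $\|h\|_\rho\le\rho^q\|h\|$.

The standard norm bound for sign matrices is $\mathbb P(\sqrt\rho>C(1+t))\le2e^{-St^2}$, so $\mathbb E\rho^{pq}\le C^{pq}$. Every $f\in V_q$ therefore satisfies
$$\|f\|_p^2\le C^q\|h\|^2\le(CS/q)^q\|f\|^2.$$
On a cell $\mathcal C$, Hölder's inequality yields
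$$\Phi_q=\sup_{f\in V_q,\ \|f\|=1}\mathbb E_Q[f\mid\mathcal C]^2\le Q(\mathcal C)^{-2/p}(CS/q)^q.$$
Both claims follow from $\sum_{\mathcal C}Q(\mathcal C)^{1-t}\le2^{St}$ for $0\le t\le1$. $\square$

We next bound the remainder $R_v=\sum_{q\ge2}L_v^{(q)}$.

**Lemma A.2.** *Let $v,v'$ be independent with law $\pi$. Suppose that, for some $G\ge1$ and uniformly in $q\ge2$,*
$$\big(\mathbb E\langle\theta,\theta'\rangle^{4q}\big)^{1/(2q)}\le n^{o(1)}\min\{1,qG/n\}\prod_{j=2}^d\min\{1,q/n_j\}.\tag{4}$$
*Then $\mathbb E_\pi\|\Pi R_v\|^2\le n^{-c}\delta G^2/S$.*

*Proof.* Let $P_q$ be the compression of $\Pi$ to $V_q$, and let $\Sigma_q$ be the second-moment operator of $L_v^{(q)}$ under $\pi$. Since $0\preceq P_q\preceq I$,
$$\mathbb E_\pi\|\Pi L_v^{(q)}\|^2=\operatorname{tr}(P_q\Sigma_q)\le(\operatorname{tr}P_q)^{1/2}\|\Sigma_q\|_{\rm HS}.$$
Here $\operatorname{tr}P_q=\mathbb E_Q\Phi_q$ and $\|\Sigma_q\|_{\rm HS}^2=\mathbb E\langle L_v^{(q)},L_{v'}^{(q)}\rangle^2$. By (3), (4), Lemma A.1, and $\beta^2=\delta D/S$, the right side is at most $A_q^q$, where
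$$A_q=n^{o(1)}\,\delta\sqrt S\,q^{-3/2}\min\{n,qG\}\prod_{j=2}^d\min\{n_j,q\}.$$
We have $A_q\le n^{o(1)}\delta\sqrt S\,Gq^d$. By (2), we also have $A_q\le n^{o(1)}\delta\sqrt S\,n_1\cdots n_{d-1}\le1/4$. Minkowski's inequality now gives
$$\big(\mathbb E_\pi\|\Pi R_v\|^2\big)^{1/2}\le\sum_{q\ge2}2^{2-q}A_q\le n^{o(1)}\delta\sqrt S\,G.$$
Square this and use $\delta S^2\le n^{-c}$. $\square$

It remains to describe the first-order term. For $A\in\mathbb R^{D\times D}$, put
$$\iota(A)=(2S)^{-1/2}\sum_{t\le S}(X_t^\top AX_t-\operatorname{tr}A),\qquad W=\Pi\iota.$$
The map $\iota$ is an isometry from symmetric matrices, with the Frobenius norm, onto $V_1$. It vanishes on antisymmetric matrices. Thus $\|W\|_{\rm op}\le1$ and $\|W\|_{\rm HS}^2\le CS$.

Let $e_j=I_{n_j}/\sqrt{n_j}$ and $H_j(v_j)=\sqrt{n_j}\,v_jv_j^\top-e_j$. For $J\subset[d]$, let $\Theta_J$ be the tensor product with factors $H_j$ for $j\in J$ and $e_j$ otherwise. Then
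$$L_v^{(1)}=\sqrt{\delta/2}\ \sum_{J\subset[d]}\iota(\Theta_J).\tag{5}$$
Under $\mu$, each $H_j$ has mean zero and second-moment operator of norm at most $2/n_j$.

We will use one consequence of the Hilbert–Schmidt bound repeatedly. Suppose a random tensor $F$ occupies some of the $2d$ indices and has second-moment operator of norm at most $\gamma$. Summing over an orthonormal basis for the other indices gives
$$\mathbb E\sup_{\|A\|_F\le1}\|W(F\otimes A)\|^2\le\gamma\|W\|_{\rm HS}^2\le C\gamma S.\tag{6}$$

### A.2 Proof of Theorem 2.1

Let $\mathbb P$ denote the tensor model. Define a comparison model $\mathbb P'$ in which $v\sim\mu$ and, given $v$, all first-axis fibers are independent $\mathcal N(0,I+\beta'v_1v_1^\top)$, with $\beta'=\beta n/D$. Under $\mathbb P'$, the factors $v_2,\dots,v_d$ are independent of $v_1$ and the data.

*Comparing one block.* A block has $SD/n$ fibers, and $\beta'^2SD/n=\delta n\to0$. Its likelihood ratio under $\mathbb P'$ has the orthogonal decomposition
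$$L'_v=1+\sqrt{\delta/2}\ \iota(\Theta_\emptyset+\Theta_{\{1\}})+R'_v.$$
The middle term has squared norm $\delta n/2$, while $\|L_v'\|^2=(1-\beta'^2)^{-SD/(2n)}$. Hence $\|R_v'\|^2\le C(\delta n)^2$. By hypercontractivity, the middle term has fourth moment at most $C(\delta n)^2$. It follows that $Q(\Pi L_v'<1/2)\le C(\delta n)^2$.

The squared Hellinger distance between the two laws of $M_\ell$, given $v$ and the preceding states, is
$$h_\ell=\tfrac12\big\|\sqrt{\Pi L_v}-\sqrt{\Pi L_v'}\big\|^2.$$
For $a,a'\ge0$ we have $(\sqrt a-\sqrt{a'})^2\le2(a-a')^2+\mathbf 1\{a'<1/2\}$. Therefore
$$h_\ell\le C\delta\,\|W(\sqrt n\,v_1v_1^\top\otimes\Psi)\|^2+C\|\Pi R_v\|^2+C(\delta n)^2,$$
where $\Psi=\bigotimes_{j\ge2}(e_j+H_j)-\bigotimes_{j\ge2}e_j$. The second-moment operator of $\Psi$ has norm at most $C/n_2$.

Under $\mathbb P'$, condition on the first $\ell-1$ blocks. This fixes $\Pi$. Let $\nu_\ell$ be the resulting posterior of $v_1$. The second-moment operator of $\sqrt n\,v_1v_1^\top$ has norm at most its Hilbert–Schmidt norm,
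$$\Gamma_\ell=n\Big(\iint\langle w,w'\rangle^4\,d\nu_\ell(w)\,d\nu_\ell(w')\Big)^{1/2}\le n.$$
The other factors are still uniform, so (4) holds with $G=n$. Using (6), Lemma A.2, and $S\ge n^2$, we obtain
$$\sum_{\ell\le B}\mathbb E'h_\ell\le C\frac S{n_2}\max_\ell\mathbb E'\Gamma_\ell+n^{-c}.\tag{7}$$
If $\alpha>s+1$, this tends to zero because $\Gamma_\ell\le n$.

*The case $\tau<1$.* Let $\mathcal L_w$ be the likelihood ratio of the $b$ fibers in the first $\ell-1$ blocks when $v_1=w$. Let $\bar{\mathcal L}$ be its average over uniform $w$. We have $b\beta'^2\le(\tau^4+o(1))n$ and $\beta'\to0$. Writing $\varrho=\langle w,w'\rangle$, a Gaussian integral gives
$$\mathbb E_Q\mathcal L_w\mathcal L_{w'}=(1-\beta'^2\varrho^2)^{-b/2}\le e^{(1-c)n\varrho^2/2}.$$
For independent uniform $w,w'$, the density of $\varrho$ is at most $C\sqrt n\,e^{-(n-3)\varrho^2/2}$. Also, $\mathbb P'(\bar{\mathcal L}<n^{-2})\le n^{-2}$. Splitting according to this event,
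$$\mathbb E'\,\nu_\ell^{\otimes2}\Big\{|\varrho|>\frac{\log n}{\sqrt n}\Big\}\le n^{-2}+Cn^{5/2}e^{-c\log^2n}.$$
Thus $\mathbb E'\Gamma_\ell\le C\log^2n$. The right side of (7) tends to zero whenever $\alpha>s$.

*From blocks to the whole stream.* We use the classical Hellinger martingale [11]. Let $\mathcal F_\ell=\sigma(v,M_1,\dots,M_\ell)$, and let $\Lambda_\ell=d\mathbb P/d\mathbb P'$ on $\mathcal F_\ell$. Fix $\varepsilon\in(0,1)$, and let $\sigma$ be the largest $\ell\le B$ with $h_1+\cdots+h_\ell\le\varepsilon$. This is a stopping time, since $h_\ell$ is $\mathcal F_{\ell-1}$-measurable.

The process $\sqrt{\Lambda_\ell}/\prod_{i\le\ell}(1-h_i)$, stopped at $\sigma$, is a $\mathbb P'$-martingale with mean one. So $\mathbb E'\sqrt{\Lambda_\sigma}\ge1-\varepsilon$, and the two measures are within $\sqrt{2\varepsilon}$ in total variation on $\mathcal F_\sigma$. On $\mathcal F_B$ they are within $\sqrt{2\varepsilon}+\mathbb P'(\sigma<B)$. By (7) and Markov's inequality, the last probability tends to zero. Since $\varepsilon$ is arbitrary, the distance on $\mathcal F_B$ tends to zero.

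*The comparison model.* Let $Y$ be the matrix of all fibers. Under $\mathbb P'$, the posterior density of $v_1$ is proportional to $\exp(a\,w^\top YY^\top w)$ for some $a>0$. In an eigenbasis of $YY^\top$, sign symmetry makes $\mathbb E'[v_1v_1^\top\mid Y]$ diagonal. Exchanging two coordinates shows that its diagonal entries are ordered as the eigenvalues are.

Hence the leading eigenvector maximizes $\mathbb E'\langle\hat v_1,v_1\rangle^2$ among all estimators. The matrix $Y$ is a spiked matrix with $(1+o(1))N/n$ columns and energy $(1+o_{\mathbb P}(1))\lambda^2$. By Lemma 1.1, the maximum tends to $(1-\tau^{-4})_+$. This proves both claims. $\square$

### A.3 Proof of Theorem 3.1

Since $\tau^4<t_*$, we may choose $\kappa$ with
$$s-1+\tau^4<\kappa<\min\{1,(\alpha+1-s)/2\}.$$
Set $K=n^\kappa$ and $x_0=(S/n)\log^2n$. For $x_0\le x\le2K$,
$$x\le n\le S,\qquad x^2\le n_2,\qquad Sx^2\le n^{-c}n_1n_2.\tag{8}$$
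Let $\mathrm{KL}(v)=\mathbb E_Q[\Pi L_v\log\Pi L_v]$ be the divergence of the next state from its law under noise.

**Lemma A.3.** *For fixed $\varepsilon>0$ and all $x\in[x_0,2K]$,*
$$\mu\{\mathrm{KL}(v)>(1+\varepsilon)\delta x\}\le3e^{-x}.$$

*Proof.* Give the product of spheres the metric $\operatorname{dist}(v,w)^2=\sum_jn_j\|v_j-w_j\|^2$. The logarithmic Sobolev inequality for spheres tensorizes [1], so every 1-Lipschitz function $\phi$ satisfies
$$\mu\{\phi>\mathbb E\phi+t\}\le e^{-(1-2/n)t^2/2}.\tag{9}$$
Using (5), write $\Pi L_v=1+f_v+g_v$, where
$$f_v=\sqrt{\delta/2}\sum_{|J|\le1}W\Theta_J,\qquad g_v=\sqrt{\delta/2}\sum_{|J|\ge2}W\Theta_J+\Pi R_v.$$

*Single axes.* The tensors $\Theta_{\{j\}}$ lie in orthogonal subspaces, and $\|H_j(v_j)-H_j(w_j)\|_F^2\le2n_j\|v_j-w_j\|^2$. Thus $v\mapsto\|f_v\|$ is $\sqrt\delta$-Lipschitz. By (6), its mean square is at most $C\delta S/n=o(\delta x)$. By (9), outside a set of measure $e^{-x}$,
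$$\|f_v\|^2\le(2+o(1))\delta x.\tag{10}$$

On a fixed cell, $v\mapsto f_v$ has Lipschitz constant and absolute mean at most $\sqrt{\delta\Phi_1}$. By (9) and Lemma A.1, $\mathbb E_\mu\|f_v\|_4^4\le C\delta^2S^2$. Hypercontractivity makes $v\mapsto\|f_v\|_4$ a $C\sqrt\delta$-Lipschitz function. So, outside another set of measure $e^{-x}$,
$$\|f_v\|_4^4\le C\delta^2(S+x)^2\le n^{-c}\delta.\tag{11}$$

*A coupling.* Let $\pi=\mu(\cdot\mid E)$, where $\mu(E)\ge e^{-x}$, and let $y\ge x$. If $F$ is closed and $\pi(F)>e^{-y}$, then $\mu(F)\ge e^{-2y}$. By (9), its closed neighborhood $F'$ of radius $C\sqrt y$ has $\mu(F')\ge1-e^{-y}$. Hence $\pi(F)\le\mu(F')+e^{-y}$ for every closed $F$.

By Strassen's theorem [20], this condition yields a coupling of $v\sim\pi$ and $w\sim\mu$ with $\mathbb P\{\operatorname{dist}(v,w)>C\sqrt y\}\le e^{-y}$. Write $\Delta_j=v_j-w_j$. Outside the exceptional event, $\|\Delta_j\|^2\le Cy/n_j$ for all $j$.

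*Several axes.* Take $y=x$ and $|J|\ge2$. Expand $\Theta_J$ using
$$H_j(v_j)=H_j(w_j)+(\sqrt{n_j}w_j)\Delta_j^\top+\Delta_j(\sqrt{n_j}w_j)^\top+\sqrt{n_j}\Delta_j\Delta_j^\top.$$
The $w_j$ are independent, and $\sqrt{n_j}w_j$ has identity second moment. Apply (6) to each term, with $F$ the product of the factors involving $w$. The supremum in (6) allows $\Delta$ to depend on $w$.

Outside the exceptional event, a term with $i$ factors $\Delta$ contributes at most $CSx^i/\prod_{j\in J}n_j$ to the mean square. For the term with $i=2|J|$, the bound $\|W\|_{\rm op}\le1$ removes the factor $S$. On the exceptional event we use $\|\Theta_J\|_F^2\le D$. By (8),
$$\mathbb E_\pi\|W\Theta_J\|^2\le\frac{CSx^{2|J|-1}}{\prod_{j\in J}n_j}+De^{-x}\le\frac{CSx^3}{n_1n_2}+De^{-x}\le n^{-c}x.$$

*Higher orders.* Take $y=x+2q\log D$ and two independent copies of the coupling. Then
$$\langle v_j,v_j'\rangle=\langle w_j,v_j'\rangle+\langle\Delta_j,w_j'\rangle+\langle\Delta_j,\Delta_j'\rangle.$$
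Each of the first two terms pairs a uniform unit vector with an independent bounded vector, so its $L^{4qd}$ norm is at most $C\sqrt{q/n_j}$. The third is at most $Cy/n_j$ in absolute value, outside an event of probability $2D^{-2q}$. Hölder's inequality over the axes gives
$$\big(\mathbb E\langle\theta,\theta'\rangle^{4q}\big)^{1/(2q)}\le\frac2D+\prod_{j\le d}\Big(C\log^2n\cdot\min\Big\{1,\frac q{n_j}+\frac{x^2}{n_j^2}\Big\}\Big).$$
By (8), condition (4) holds with $G=1+x^2/n$, and $G^2/S\le4x$. Lemma A.2 and the preceding step show that $\mathbb E_\pi\|g_v\|^2\le n^{-c}\delta x$. This holds for every set $E$ of measure at least $e^{-x}$, so
$$\mu\{\|g_v\|^2>n^{-c}\delta x\}\le e^{-x}.\tag{12}$$

*Conclusion.* We have $\mathrm{KL}(v)=\mathbb E_Q\psi(f_v+g_v)$, where $\psi(t)=(1+t)\log(1+t)-t$. Since $\psi(t)\le t^2$ and $\psi(t)\sim t^2/2$ at zero,
$$\psi(a+a')\le(\tfrac12+\tfrac\varepsilon4)a^2+C_\varepsilon(a^4+a'^2)\qquad\text{whenever }a+a'\ge-1.$$
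Now combine (10)–(12). $\square$

We accumulate this bound over the blocks. Stopping at a large likelihood ratio follows Raz [18], and a geometric information recursion appears in the query lower bound of [19].

Let $\mathbb Q$ be the law under which $v\sim\mu$ is independent of pure-noise data. Let $I_\ell=\log(d\mathbb P/d\mathbb Q)$ on $\mathcal F_\ell=\sigma(v,M_1,\dots,M_\ell)$. Write $\mathrm{KL}_\ell$ for the value of $\mathrm{KL}(v)$ at block $\ell$; it is $\mathcal F_{\ell-1}$-measurable. Let $\sigma$ be the first $\ell<B$ at which
$$I_\ell>K\qquad\text{or}\qquad \mathrm{KL}_{\ell+1}>2(1+\varepsilon)\delta K,$$
with $\sigma=B$ if there is none. Then $F_\ell=\mathbb EI_{\ell\wedge\sigma}$ satisfies $F_0=0$ and
$$F_\ell-F_{\ell-1}=(1+\varepsilon)^2\delta\ \mathbb E\phi_\ell,\qquad \phi_\ell=\frac{\mathrm{KL}_\ell\,\mathbf 1\{\sigma\ge\ell\}}{(1+\varepsilon)^2\delta}.$$

Lemma A.3 and the stopping rule give $\mathbb Q\{(1+\varepsilon)\phi_\ell>x\}\le3e^{-x}$ for all $x\ge x_0$. Hence $\mathbb E_{\mathbb Q}e^{\phi_\ell}\le e^{2x_0}$. The variable $\phi_\ell$ is $\mathcal F_{(\ell-1)\wedge\sigma}$-measurable, so the entropy inequality gives $\mathbb E\phi_\ell\le F_{\ell-1}+2x_0$. For small enough $\varepsilon$, iteration yields
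$$F_B\le2x_0\,e^{(1+\varepsilon)^2B\delta}=n^{s-1+(1+\varepsilon)^2\tau^4+o(1)}=o(K).$$

Since $\mathbb E(I_\sigma)_-\le\mathbb Ee^{-I_\sigma}\le1$, Markov's inequality gives $\mathbb P(I_\sigma>K)\to0$. By a change of measure and Lemma A.3,
$$\sum_{\ell<B}\mathbb P\{I_\ell\le K,\ \mathrm{KL}_{\ell+1}>2(1+\varepsilon)\delta K\}\le3Be^{-K}\to0.$$
So $\sigma=B$ and $I_B\le K$ with probability tending to one. Under $\mathbb Q$, the output is independent of $v_1$. The spherical cap bound then gives
$$\mathbb P\{\langle\hat v_1,v_1\rangle^2>4K/n,\ I_B\le K\}\le e^K\cdot2e^{-2K}\to0.$$
As $K/n\to0$, the theorem follows. $\square$

### A.4 Proof of Theorem 4.1

Each batch has fresh noise, so Lemma 1.2 applies conditionally on the factors and the past. We use it $O(\log n)$ times, always with $y\ge\log^2n$. All assertions below therefore hold together with probability tending to one.

*The initial estimate in case 1.* Choose $\varepsilon$ with $(1-\varepsilon)\tau^4>1$. Lemma 1.1 gives $\langle u,v_1\rangle^2\ge c$.

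*The initial estimate in case 2.* Each batch has energy $\omega$, and $\eta=\omega^2/(bn)\to\varepsilon$. There are $L=O(\log n)$ batches, and
$$(1+\eta)^L\ge n^{t-o(1)},\qquad t=(1-\varepsilon)^2\tau^4.$$
Choose $\varepsilon$ so that $t>\max\{t_*,1-s/2\}$. In the notation of Lemma 1.2, the update is
$$U_{i+1}=(1+\eta)^{-1/2}\big(I+\eta v_1v_1^\top+\sqrt{\eta/(bn)}\,\Xi\big)U_i.$$

Put $z_i=U_i^\top v_1$ and $\zeta=\sqrt{r/n}$. Then $\|z_0\|=(1+o(1))\zeta$. Since $N\ge n^3$, we have $b\ge n$ and $\omega/b\le\sqrt{T/n}\le\zeta$. Apply Lemma 1.2 with $y=r+1$ to the span of $v_1$ and the columns of $U_i$. This gives
$$z_{i+1}=\sqrt{1+\eta}\,z_i+O(\zeta\|U_i\|),\tag{13}$$
$$U_{i+1}^\top U_{i+1}=U_i^\top U_i+\frac{2\eta+\eta^2}{1+\eta}\,z_iz_i^\top+O(\zeta\|U_i\|^2).\tag{14}$$
Summing (14) and using $L\zeta\to0$,
$$\|U_i\|\le C\sqrt{\log n}\,\big(1+\max_{j<i}\|z_j\|\big).\tag{15}$$

Apply Lemma 1.2 once more, with $y=\log^2n$, to the span of $v_1$ and $U_iz_0$. It shows that the component of the error in (13) along $z_0$ is $O(\|U_i\|\log n/\sqrt n)$. As long as all earlier $z_j$ have norm below one, it follows that
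$$\|z_i\|\ge(1+\eta)^{i/2}\Big(\|z_0\|-\frac{C\log^{3/2}n}{\sqrt n}\Big)\ge\tfrac12(1+\eta)^{i/2}\zeta.$$
Once $\|z_i\|$ reaches one, (13) and (15) show inductively that it increases. In either event,
$$\|z_L\|^2\ge\min\{1,n^{s-2+t-o(1)}\},\qquad \max_i\|z_i\|\le1+\|z_L\|.$$

Solving (13) backwards gives $z_i=(1+\eta)^{-(L-i)/2}z_L+O(\zeta\max_j\|U_j\|)$. Substituting into (14),
$$U_L^\top U_L=I+c_Lz_Lz_L^\top+O\big(\zeta\log^2n\,(1+\|z_L\|^2)\big),\qquad c_L\in[1,2].$$
Because $\zeta=n^{s/2-1+o(1)}$ and $t>1-s/2$, the error is $o(\|z_L\|^2)$. The leading right singular vector of $U_L$ is therefore asymptotically parallel to $z_L$, and
$$\langle u,v_1\rangle^2\ge c\min\{1,n^{s-2+t-o(1)}\}.\tag{16}$$

*Refinement when $\alpha\ge s+1$.* This occurs only in case 2, with $t_*=2-s$. By (16), $\langle u,v_1\rangle^2\ge c$. For the final batch, Lemma 1.2 gives $\|\Xi\|/\omega=O(T^{-1/2})\to0$. One power step thus yields exact recovery.

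*Refinement when $\alpha<s+1$.* In both cases we have
$$\langle u,v_1\rangle^4\ge n^c\,\frac{n_2}{nn'}.\tag{17}$$
Indeed, $n_2/(nn')$ has exponent $\max\{\alpha-1-s,-1\}<0$. In case 2, the choice of $t$ makes $2(s-2+t)$ larger than this exponent.

Consider power steps in dimension $p\in[n,n^C]$, on batches with $b\ge cp$ and $\omega\ge n^c\sqrt{bp}$. Then $\rho=\sqrt{(b+\omega)p}/\omega\le Cn^{-c/2}$. A random start has absolute cosine $\gamma\ge1/(\sqrt p\log n)$ with the spike. Apply Lemma 1.2 to the whole space and to the span of the spike and the iterate. One step takes any such $\gamma$ to at least
$$\frac{\gamma-C\rho\log n/\sqrt p}{\gamma+C\rho}=(1-o(1))\frac\gamma{\gamma+C\rho}.$$
A bounded number of steps therefore brings the cosine to $1-o(1)$.

In Algorithm 2, each batch has $b\asymp N/(nn_2)\ge n_2\ge n'$ vectors. The cropped factor $\bar v_2$ satisfies $\|\bar v_2\|^2\asymp n'/n_2$.

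- In step 3, $\omega\asymp\lambda^2\langle u,v_1\rangle^2n'/n_2$. By (17), $\omega^2/(bn')\asymp T\langle u,v_1\rangle^4nn'/n_2\ge n^c$. So $w$ is asymptotically parallel to $\bar v_2$.
- In step 4, $\omega\asymp\lambda^2n'/n_2$. By (17) and $n'\ge n$, we get $\omega^2/(bn)\asymp Tn'^2/n_2\ge n^c$. So the output recovers $v_1$ exactly.

*Memory.* The Gram matrix and the products $YY^\top U$ and $YY^\top w$ are sums over columns, so they can be accumulated as slices arrive. The algorithm stores at most $n^{s+o(1)}$ numbers. It processes $O(\log n)$ batches, each of which magnifies rounding errors by at most $n^C$. The normalizing factors and spectral gaps used above are at least $n^{-C}$. Hence $O(\log^3n)$ bits per number suffice, and the memory exponent is $s$. $\square$
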